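# Optimal Statistical Watermarking with One, Two and Three Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A watermark detector that knows the model can use the Uniformly Most Powerful (UMP) watermark of Huang et al. (2023). A detector that knows nothing about the model loses up to $e^{-1}$ in Type II error. We ask what happens when the model is known up to $d$ real parameters, and we find three regimes for exponential families. With one parameter nothing is lost: a single random rejection region is exactly optimal for every parameter value. The same holds for any autoregressive model with unknown temperature. With two parameters a loss can be unavoidable, but it stays bounded away from $e^{-1}$, and it disappears once the Type I error is multiplied by an absolute constant. With three parameters, the worst-case trade-off between the two errors equals that of a detector with no knowledge at all. On a sample space of size $N$, the optimal power at level $\alpha$ can always be recovered at level $O(d\alpha\ln(2+\alpha N))$, and the logarithm is necessary for $d\ge4$.

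## 1 Introduction

Statistical watermarks make the output of a large language model recognizable by correlating it with a secret key (Aaronson, 2022; Kirchenbauer et al., 2023; Christ et al., 2023; Kuditipudi et al., 2023). Huang et al. (2023) describe such a scheme as a coupling of the text with a random rejection region, and they solve two extreme cases. When the law of the region may depend on the model, they find the UMP watermark. When one law must serve all models, they show that the worst-case excess Type II error tends to $e^{-1}$.

Many detectors lie between these extremes. A provider who audits a dataset may hold the weights and the prompts, yet not know the sampling temperature or the strength of a few rewards. In classical testing, this is the setting in which the word "uniformly" has content: one-sided UMP tests exist in one-parameter exponential families (Karlin and Rubin, 1956). We therefore ask:

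> How many parameters can be hidden from the detector before the UMP watermark is lost, and how many before knowing the form of the model stops helping?

Our results, summarized in Table 1, are the following.

- **One parameter is free.** Every one-parameter family with unimodal likelihoods has a watermark that is optimal for all its members, at all levels at once (Theorem 3.1).
- **Two parameters cost a constant.** The optimal power at level $\alpha$ is attained at level $C\alpha$, for an absolute constant $C$. At level $\alpha$ itself, the loss can be $1/6$ but cannot approach $e^{-1}$ (Theorem 3.5).
- **Three parameters can cost as much as complete ignorance.** At every level, some three-parameter family forces essentially the same error as the class of all distributions (Theorem 3.7).
- **The size of the sample space limits the damage.** For fixed $d\ge4$, the worst-case factor by which the level must grow is logarithmic in $\alpha|\Omega|$ (Theorem 3.9).

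| Unknown to the detector | Excess Type II error at level $\alpha$ | Level needed for zero excess |
|---|---|---|
| One parameter | $0$ | $\alpha$ |
| Two parameters | $\le e^{-1}-c$, and $\ge1/6$ if $1/\alpha$ is even | $\le C\alpha$ |
| Three or more parameters | $\Gamma(\alpha)$ | $1$ |
| The entire model | $\Gamma(\alpha)$ | $1$ |

*Table 1: Suprema over families and finite sample spaces. The function $\Gamma$ is defined in Eq. (3), and $\Gamma(\alpha)\to e^{-1}$ as $\alpha\to0$.*

### 1.1 Related works

Huang et al. (2023) define watermarking for an arbitrary class $\mathcal Q$ of models and observe that a UMP scheme for the class need not exist. Their bounds concern classes defined by entropy constraints, as do the optimal couplings of Tsur et al. (2025). He et al. (2024, 2026) attain the model-aware optimum with a fixed detection rule by adapting the key distribution to the model. The law of their rejection region therefore depends on the model. Li et al. (2024) and Lattimore (2026) optimize model-free detection for fixed embedding rules. To our knowledge, the dependence on the number of unknown parameters has not been studied.

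The constant $e^{-1}$ also appears in one-shot channel simulation (Oufkir et al., 2024). Both there and in Huang et al. (2023), the hard instance consists of the uniform distributions on all $k$-subsets of a large set. We show that three parameters suffice. Couplings that make many distributions use few distinct outputs are studied by Makur and Singh (2023).

Our proofs borrow several ideas.

- The coupling in Theorem 3.1 is of the same kind as the layered coupler of Wilson (2000) and the shrinking dartboard of Geulen et al. (2010).
- Theorem 3.5 uses the quasi-uniform nets of Varadarajan (2010) and Chan et al. (2012).
- Theorem 3.7 uses a variant of the projected products of polygons of Ziegler (2004). It also uses the method of conditioning on random coordinates (Montanari, 2008; Raghavendra and Tan, 2012; Brandão and Harrow, 2013), in the spirit of subsampling theorems for constraint satisfaction (Barak et al., 2011).

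Geometric set systems with no small hitting sets are constructed by Chen et al. (2009), Pach and Tardos (2013), and Dobbins and Lee (2026). For Theorem 3.7 we need more: the exact probability of missing a set at each density, in a system realizable with three parameters.

### 1.2 Notation

The sample space $\Omega$ is finite, and $\Delta(\Omega)$ is the set of distributions on it. We write $a\wedge b=\min\{a,b\}$, $(a)_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. For a function $w$ on $\Omega$ we put $w(U)=\sum_{x\in U}w(x)$. Total variation distance is denoted by TV. Entropy $H$ and mutual information $I$ are in nats.

## 2 Watermarking with Unknown Parameters

We use the distortion-free formulation of Huang et al. (2023).

**Problem 2.1 ($\mathcal Q$-watermarking).** Given $\mathcal Q\subset\Delta(\Omega)$, choose the law $\eta$ of a random rejection region $R\subset\Omega$. We say that $\eta$, or $R$, has *level* $\alpha$ if $\mathbb P(x\in R)\le\alpha$ for all $x$. This bounds the Type I error on any text independent of $R$. A provider with model $\rho\in\mathcal Q$ couples its output $X\sim\rho$ with $R$. Its Type II error $\beta(\eta,\rho)$ is the minimum of $\mathbb P(X\notin R)$ over these couplings.

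By the theorem of Strassen (1965), which here is the max-flow min-cut theorem,
$$\beta(\eta,\rho)=\max_{U\subset\Omega}\big[\rho(U)-\mathbb P(R\cap U\ne\emptyset)\big].\tag{1}$$
Huang et al. (2023) show that the smallest Type II error for a known model at level $\alpha$ is
$$\beta^*(\rho,\alpha)=\sum_x(\rho(x)-\alpha)_+ .$$
Put $w=\rho\wedge\alpha$. Since $\rho(U)\le w(U)+\beta^*(\rho,\alpha)$, every $\eta$, whatever its level, satisfies
$$\beta(\eta,\rho)-\beta^*(\rho,\alpha)\le\max_{U\subset\Omega}\big[w(U)-1+\mathbb P(R\cap U=\emptyset)\big].\tag{2}$$

Ignorance of the model can be paid for in either type of error.

**Definition 2.2 (Loss and matching level).** The *minimax loss* of $\mathcal Q$ is
$$\gamma(\mathcal Q,\alpha)=\min_{\eta\text{ of level }\alpha}\ \sup_{\rho\in\mathcal Q}\big[\beta(\eta,\rho)-\beta^*(\rho,\alpha)\big].$$
The *matching level* $\lambda(\mathcal Q,\alpha)$ is the smallest level of a law $\eta$ such that $\beta(\eta,\rho)\le\beta^*(\rho,\alpha)$ for all $\rho\in\mathcal Q$.

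A UMP $\mathcal Q$-watermark of level $\alpha$ exists exactly when $\gamma(\mathcal Q,\alpha)=0$. By continuity, neither quantity changes when $\mathcal Q$ is replaced by its closure.

**Remark 2.3 (The baseline without knowledge).** Include each text in $R$ independently with probability $\alpha$. Since $w(U)\le1\wedge\alpha|U|$, Eq. (2) gives, for every class $\mathcal Q$,
$$\gamma(\mathcal Q,\alpha)\le\Gamma(\alpha):=\max_{k\in\mathbb N}\big[(1-\alpha)^k-(1-k\alpha)_+\big].\tag{3}$$
When $1/\alpha$ is an integer, $\Gamma(\alpha)=(1-\alpha)^{1/\alpha}$. This is the limit, as $|\Omega|\to\infty$, of the minimax loss computed by Huang et al. (2023).

If $\max_x\rho(x)\le1/k$, the same region has Type II error at most $(1-\alpha)^k$. This follows from Eq. (1) and the convexity of $j\mapsto j/k-1+(1-\alpha)^j$ on $[0,k]$.

A *$d$-parameter exponential family* is a class of the form
$$\rho_\theta(x)\propto\pi(x)\exp\langle\theta,v(x)\rangle,\qquad\theta\in\mathbb R^d,$$
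where $\pi>0$ and $v:\Omega\to\mathbb R^d$ are arbitrary and known to the detector. Let $\gamma_d(\alpha)$ and $\lambda_d(\alpha)$ be the suprema of $\gamma(\mathcal Q,\alpha)$ and $\lambda(\mathcal Q,\alpha)$ over all such families on all finite sample spaces. Both are nondecreasing in $d$.

### 2.1 Examples

**Example 2.4 (Exponential families).** Maximizing a weighted sum of $d$ known rewards, with a Kullback–Leibler penalty towards a reference model $\pi$, gives a $d$-parameter family on whole texts. A softmax layer with an unknown $d$-dimensional input gives one on single tokens. Sequences of i.i.d. tokens from an unknown law on $d+1$ symbols form the closure of such a family.

**Example 2.5 (One decoding parameter).** Suppose that the $j$-th token is sampled with logits $\ell(\cdot\mid x_{<j})+\theta\,u(\cdot\mid x_{<j})$, where $\ell$ and $u$ are known. Then $\theta\in\mathbb R$ can be an inverse temperature, a guidance scale or a frequency penalty. The law of the whole text is usually not an exponential family. However, $\ln\rho_\theta(x)$ is a sum of affine functions minus log-sum-exp functions, so it is concave in $\theta$.

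## 3 Statistical Limits with Unknown Parameters

### 3.1 Rates with one parameter

A family $\{\rho_\theta\}_{\theta\in\Theta}$ with $\Theta\subset\mathbb R$ has *unimodal likelihoods* if $\rho_{\theta_2}\ge\rho_{\theta_1}\wedge\rho_{\theta_3}$ whenever $\theta_1<\theta_2<\theta_3$. This holds whenever the log-likelihood is concave. It therefore covers one-parameter exponential families and Example 2.5.

**Theorem 3.1.** *Suppose that $\{\rho_\theta\}$ has unimodal likelihoods. There is a random function $p:\Omega\to[0,1]$, whose law does not depend on $\theta$, such that:*

1. *for every $\alpha\in(0,1)$, the region $R_\alpha=\{x:p(x)\le\alpha\}$ has level $\alpha$;*
2. *for every $\theta$, there is a coupling of $X\sim\rho_\theta$ with $p$ under which $\mathbb P(X\notin R_\alpha)=\beta^*(\rho_\theta,\alpha)$ for all $\alpha\in(0,1)$.*

*In particular, $\gamma_1(\alpha)=0$ and $\lambda_1(\alpha)=\alpha$.*

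The construction keeps a uniform point under the graph of $\rho_\theta$ while $\theta$ increases, and redraws it only when the graph drops below it. Unimodality ensures that an abandoned part of the space is never used again, so the Type I budget is spent only once. The proof is in Appendix A.

**Remark 3.2 (Temperature).** A detector that knows the model and the prompt does not need the temperature. No union bound over candidate temperatures is required.

**Remark 3.3 (Binary i.i.d. tokens).** On a binary vocabulary, the i.i.d. class has unimodal likelihoods. A detector that does not know the token distribution thus needs exactly as many tokens as one that does. This number stays bounded as the target Type II error $\beta$ tends to zero, because $\beta^*(\rho,\alpha)=0$ once $\max_x\rho(x)\le\alpha$. Hence the additive $\ln(1/\beta)$ in the agnostic rate of Huang et al. (2023) is not needed in this case.

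### 3.2 Rates with two parameters

Our upper bounds use only the order in which a model ranks the texts.

**Definition 3.4.** A class $\mathcal Q$ is *ranked in $\mathbb R^D$* if there is a map $v:\Omega\to\mathbb R^D$ such that each $\rho\in\mathcal Q$ has a vector $a$ with
$$\rho(x)>\rho(y)\ \Longrightarrow\ \langle a,v(x)\rangle>\langle a,v(y)\rangle .$$

A $d$-parameter exponential family is ranked in $\mathbb R^{d+1}$, with $\ln\pi$ as the extra coordinate.

**Theorem 3.5.** *There are absolute constants $C,c>0$ such that every class $\mathcal Q$ ranked in $\mathbb R^3$ satisfies, for all $\alpha\in(0,1)$,*
$$\lambda(\mathcal Q,\alpha)\le C\alpha,\qquad\gamma(\mathcal Q,\alpha)\le e^{-1}-c.$$
*These bounds therefore hold for $\lambda_2(\alpha)$ and $\gamma_2(\alpha)$. Moreover, $\gamma_2(\alpha)\ge1/6$ whenever $1/\alpha$ is an even integer.*

For the first bound, we build a sparse random set that always contains one of the $\lceil1/(2\alpha)\rceil$ most likely texts of every model. Adding an independent random region then satisfies all of Strassen's inequalities with no error term. For the second bound, we introduce negative correlations along a sparse graph of candidate texts. The proof is in Appendix B.

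**Remark 3.6 (Exact detection).** Suppose that all models in the class have $\max_x\rho(x)\le\kappa$. Theorem 3.5 then gives Type II error exactly zero at level $C\kappa$, whatever the size of $\Omega$. Definition 3.4 also allows each $\rho$ to be replaced by $\phi(\rho)$, renormalized, for an unknown nondecreasing function $\phi\ge0$. Examples are raising the text probabilities to a power and truncating them at a threshold.

### 3.3 Rates with three parameters

**Theorem 3.7.** *Let $k\ge1$ be an integer, $\alpha\in(0,1)$ and $\varepsilon>0$. There is a three-parameter exponential family $\mathcal Q$ with the following property. For every $\eta$ of level $\alpha$, some $\rho\in\mathcal Q$ satisfies*
$$\max_x\rho(x)\le1/k\qquad\text{and}\qquad\beta(\eta,\rho)\ge(1-\alpha)^k-\varepsilon,$$
*and is within TV distance $\varepsilon$ of the uniform distribution on $k$ texts. Consequently, for all $d\ge3$ and $\alpha\in(0,1)$,*
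$$\gamma_d(\alpha)=\Gamma(\alpha),\qquad\lambda_d(\alpha)=1.$$

The proof has two steps. First, three parameters suffice to concentrate a model on any axis-parallel line of the grid $[n]^r$, however large $r$ is. On the full grid this causes no loss, since a random residue class of the coordinate sum modulo $n$ meets each line exactly once. We therefore delete a random half of the grid. An entropy argument shows that, for large $r$, no rejection region can then meet the lines noticeably more often than independent sampling does. The details are in Appendix C.

**Remark 3.8 (Tightness).** By Remark 2.3, the error $(1-\alpha)^k$ is achieved without any knowledge of the family. The theorem thus determines the whole worst-case trade-off curve. It also shows that $\mathbb R^3$ cannot be replaced by $\mathbb R^4$ in Theorem 3.5.

### 3.4 Rates on sample spaces of given size

The families in Theorem 3.7 are very large. For the matching level, this is unavoidable.

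**Theorem 3.9.** *There are absolute constants $C,c>0$ such that every $d$-parameter exponential family on $\Omega$, with $d\ge1$, satisfies*
$$\lambda(\mathcal Q,\alpha)\le Cd\,\alpha\ln(2+\alpha|\Omega|).$$
*For $d=4$ there are families and levels, with $\alpha|\Omega|$ arbitrarily large, for which $\lambda(\mathcal Q,\alpha)\ge c\,\alpha\ln(\alpha|\Omega|)$.*

Appendix D reduces both statements to known bounds on $\varepsilon$-nets.

**Remark 3.10 (Comparison with the model-agnostic case).** For $\mathcal Q=\Delta(\Omega)$, a matching region must meet every set of $\lceil1/\alpha\rceil$ texts. Its level is therefore at least $1-\lceil1/\alpha\rceil/|\Omega|$. For a $d$-parameter family of texts with $n$ tokens from a fixed vocabulary, level $O(dn\alpha)$ suffices.

## 4 Conclusions

The price of hiding parameters from a watermark detector reaches its maximum quickly. One parameter costs nothing, two cost a constant factor in the level, and three can cost as much as hiding the entire model.

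These results are information-theoretic, and they address neither running time nor robustness to edits. We have not determined the constants for two parameters, or the growth of the matching level with $|\Omega|$ for three. For autoregressive models normalized token by token, Theorem 3.1 settles one decoding parameter. Theorem 3.7 settles three, since its families are single softmax layers. The case of two decoding parameters is not covered by Theorem 3.5 and remains open.

## A Proof of Theorem 3.1

**Finitely many parameters.** Let $\theta_1<\dots<\theta_m$. Let $\mu$ be the product of counting measure on $\Omega$ and Lebesgue measure on $(0,1)$. The sets
$$A_i=\{(x,t):0<t<\rho_{\theta_i}(x)\}$$
have measure one. Unimodality gives $A_j\cap A_{i+1}\subset A_i$ for $j\le i$. Hence the sets $D_1=A_1$ and $D_{i+1}=A_{i+1}\setminus A_i$ are pairwise disjoint.

Draw $Z_1$ uniformly from $A_1$. Put $Z_{i+1}=Z_i$ if $Z_i\in A_{i+1}$, and otherwise draw $Z_{i+1}$ uniformly from $D_{i+1}$. If $Z_i$ is uniform on $A_i$, a new draw occurs with probability $\mu(A_i\setminus A_{i+1})=\mu(D_{i+1})$. So $Z_{i+1}$ is uniform on $A_{i+1}$. It also follows that the expected number of draws in a set $B$ is
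$$\sum_i\mu(B\cap D_i)\le\mu(B).$$

Let $p(x)$ be the smallest $t$ such that $(x,t)$ was drawn, or $1$ if there is none. Taking $B=\{x\}\times(0,a)$ gives
$$\mathbb P(p(x)<a)\le a\quad\text{for all }x\in\Omega,\ a\in(0,1).\tag{4}$$
For $\theta=\theta_i$, write $Z_i=(X,t)$. Then $X\sim\rho_\theta$ and $p(X)\le t$, so
$$\mathbb P(p(X)\le a)\ge\sum_x\big(\rho_\theta(x)\wedge a\big)=1-\beta^*(\rho_\theta,a)\quad\text{for all }a\in(0,1).\tag{5}$$

**General parameter sets.** For each $\theta$, consider the laws of pairs $(X,p)\in\Omega\times[0,1]^\Omega$ that satisfy $X\sim\rho_\theta$, (4) and (5). Condition (4) bounds probabilities of open sets from above, and (5) bounds probabilities of closed sets from below. These laws therefore form a weakly compact set, and so does the set $K_\theta$ of their $p$-marginals. Any finitely many $K_\theta$ intersect by the first part, so all of them do. Take a law in the intersection.

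Letting $a\downarrow\alpha$ in (4) shows that $R_\alpha$ has level $\alpha$. Equality holds in (5) by the optimality of $\beta^*$. This gives $\gamma_1(\alpha)=0$ and $\lambda_1(\alpha)\le\alpha$. A one-point sample space shows that $\lambda_1(\alpha)\ge\alpha$. ∎

## B Proof of Theorem 3.5

A *$j$-set* of a finite point set is a subset of size $j$ cut out by an open halfspace.

Let $\mathcal Q$ be ranked in $\mathbb R^D$. Its members induce finitely many weak orders on $\Omega$, and we fix one vector $a$ for each. The strict inequalities in Definition 3.4 survive small perturbations. We may thus assume that the points $v(x)$ are distinct and in general position, and that no vector $a$ produces ties. Identify $x$ with $v(x)$. For every $\rho\in\mathcal Q$ and $j\le|\Omega|$, there is then a $j$-set $T_j(\rho)$ consisting of $j$ most likely texts under $\rho$.

We use three lemmata, proved in Section B.1.

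**Matching level.** Let $k=\lceil1/(2\alpha)\rceil$. Lemma B.1 gives a random set of level $C_0/k\le2C_0\alpha$ that meets every $k$-set. Lemma B.2 then yields $\lambda(\mathcal Q,\alpha)\le6C_0\alpha$.

**Upper bound on the loss.** Independently for each $x$, place a Poisson number of copies of $x$, with mean $2\alpha$, at $v(x)$. Join two copies if some open halfspace contains these two and no others. By Lemma B.3, we can orient this graph with out-degrees at most five. List the out-neighbors of each copy in five slots, some possibly empty.

Let $\delta=0.003$. Each copy tosses a fair coin. Independently, with probability $\delta$, it becomes a *follower* and picks a uniformly random slot. A follower that picks a neighbor is kept if and only if that neighbor's coin shows tails. Every other copy is kept if and only if its own coin shows heads. Let $R$ be the set of texts with a kept copy. Each copy is kept with probability $1/2$, so $R$ has level $\alpha$.

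Fix $\rho\in\mathcal Q$ and $U\subset\Omega$, and put $w=\rho\wedge\alpha$ and $u=\alpha|U|$. The numbers $N_0$ of non-followers and $N_1$ of followers in $U$ are independent Poisson variables with means $2u(1-\delta)$ and $2u\delta$.

Condition on everything except the coins. If $R$ misses $U$, then all $N_0$ non-followers show tails. Any one follower in $U$ either prescribes the value of one further coin or makes the event impossible. The conditional probability of missing $U$ is therefore at most $2^{-N_0-(N_1\wedge1)}$, and
$$\mathbb E\,2^{-N_0-(N_1\wedge1)}=e^{-u(1-\delta)}\,\frac{1+e^{-2u\delta}}2=e^{-u}\cosh(u\delta)\le e^{-u}+\frac{\delta^2}2 .\tag{6}$$
The last step uses $\cosh(u\delta)-1\le\delta^2(\cosh u-1)$.

Since $w(U)\le u\wedge1$, we always have $w(U)-1+e^{-u}\le e^{-1}$. We distinguish two cases.

*Case 1: $w(U)\le0.9$ or $u\ge1.1$.* Here
$$w(U)-1+e^{-u}\le\max\{e^{-0.9}-0.1,\ e^{-1.1}\}<e^{-1}-0.03 .$$
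By (6), the bracket in Eq. (2) is at most $e^{-1}-0.02$.

*Case 2: $w(U)>0.9$ and $u<1.1$.* Let $T=T_{|U|}(\rho)$. We have $w(T)\ge w(U)$ and $w(\Omega)\le1$, so
$$\alpha|U\cap T|\ge w(U\cap T)\ge0.8,\qquad\alpha|U\cup T|\le1.4 .$$
With probability at least $\frac12(1.6)^2e^{-2.8}>0.07$, the set $U\cup T$ contains exactly two copies, and both lie in $U\cap T$. These copies are adjacent, because $T$ is cut out by a halfspace.

With further probability $\delta(1-\delta)/5$, the source of this edge follows the target, and the target is not a follower. One of the two is then certainly kept, whereas (6) allowed a miss probability of $1/4$. The bracket in Eq. (2) is therefore at most
$$e^{-1}+\frac{\delta^2}2-\frac{0.07\,\delta(1-\delta)}{20}<e^{-1}-10^{-6}.$$

Together the two cases give the bound with $c=10^{-6}$.

**Lower bound on the loss.** Let $\alpha=1/(2j)$, and let $\Omega$ consist of three blocks of $j$ texts. Take $\pi$ uniform, and let $v$ record membership in the first two blocks. The closure of this family contains the uniform distribution on each pair of blocks. These three models have $\beta^*=0$.

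Let $N$ be the number of blocks met by a region of level $\alpha$, so that $\mathbb EN\le3/2$. The number of pairs of blocks that the region misses is at least $2-N$. Some pair is thus missed with probability at least $1/6$, and Eq. (1) completes the proof. ∎

### B.1 Supporting lemmata

The first lemma is due to Chan et al. (2012), building on Varadarajan (2010). We include their argument for completeness.

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ with the following property. For every finite $P\subset\mathbb R^3$ in general position and every integer $k\ge1$, some random set $S\subset P$ of level $C_0/k$ always meets all $k$-sets of $P$.*

*Proof.* By Clarkson and Shor (1989), any $m$ points in general position in $\mathbb R^3$ have at most $C_1mj^2$ $j$-sets, for an absolute constant $C_1$. Start with $P_0=P$, $k_0=k$ and $S=\emptyset$. While $k_i\ge1000$, perform the following round.

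A $k_i$-set of $P_i$ contained in $P'\subset P_i$ is also a $k_i$-set of $P'$. So every nonempty $P'$ has a point that lies in at most $C_1k_i^3$ such sets. Remove such points from $P_i$ one at a time, and call the first removed point of each $k_i$-set its *owner*. Each point owns at most $C_1k_i^3$ sets.

Form $P_{i+1}$ by retaining each point of $P_i$ independently with probability $1/2$, and put $k_{i+1}=\lceil k_i/2-k_i^{2/3}\rceil$. If a $k_i$-set of $P_i$ retains fewer than $k_{i+1}$ points, add its owner to $S$. For a given set, Hoeffding's inequality bounds the probability of this by $\exp(-2k_i^{1/3})$.

At the first index $J$ with $k_J<1000$, add all of $P_J$ to $S$.

An open halfspace with at least $k_i$ points of $P_i$ contains a $k_i$-set of $P_i$. By induction, every $k$-set of $P$ either meets $S$ or contains at least $k_i$ points of $P_i$. Since $k_J\ge1$, every $k$-set meets the final $S$.

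We have $\frac12k_i(1-2k_i^{-1/3})\le k_{i+1}\le\frac12k_i$. Hence $\sum_{i<J}k_i^{-1/3}$ is bounded by an absolute constant, and $2^{-i}\le C_2k_i/k$ for $i\le J$ with $C_2$ absolute. Therefore
$$\mathbb P(x\in S)\le2^{-J}+\sum_{i<J}2^{-i}C_1k_i^3e^{-2k_i^{1/3}}\le\frac{C_2}k\Big(1000+C_1\sum_{m\ge1}m^4e^{-2m^{1/3}}\Big).\qquad∎$$

**Lemma B.2 (From hitting sets to exact power).** *Let $A\ge1$ and $k=\lceil1/(2\alpha)\rceil$, and let $S$ be a random set of level $A\alpha$. If $|\Omega|\ge k$, assume that each $\rho\in\mathcal Q$ has a set $T$ of $k$ most likely texts that $S$ meets almost surely. Then $\lambda(\mathcal Q,\alpha)\le3A\alpha$.*

*Proof.* Let $B$ be independent of $S$ and contain each text independently with probability $1-e^{-2A\alpha}$. Then $R=S\cup B$ has level $3A\alpha$. Fix $\rho$ and $U$, and put $w=\rho\wedge\alpha$ and $u=\alpha|U|\ge w(U)$. By Eq. (2), it suffices to show that $\mathbb P(R\cap U=\emptyset)\le1-w(U)$.

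If $w(U)\le3/4$, then $B$ misses $U$ with probability $e^{-2Au}\le e^{-2w(U)}\le1-w(U)$.

Suppose that $w(U)>3/4$. Then $|U|\ge k$, so $T$ exists. Let $\tau=\min_Tw$. At most $k-1$ texts have $w>\tau$, and their total weight is at most $(k-1)\alpha<1/2$. Thus $3/4<1/2+\tau|U|$, and so $\tau>1/(4|U|)$. It follows that
$$|T\setminus U|\le\frac{w(T\setminus U)}\tau\le4|U|\,(1-w(U)).$$
If $S$ misses $U$, it must meet $T\setminus U$. By a union bound and independence,
$$\mathbb P(R\cap U=\emptyset)\le4Au\,e^{-2Au}\,(1-w(U))\le\frac2e\,(1-w(U)).\qquad∎$$

**Lemma B.3.** *Given a finite multiset of points in $\mathbb R^3$, join two of them if some open halfspace contains exactly these two. The resulting graph has an orientation with out-degrees at most five.*

*Proof.* At each vertex of the convex hull, call one point *principal*. By Carathéodory's theorem, every other point lies in the convex hull of at most four principal points. Any halfspace containing it contains one of them, so its degree is at most four. Orient its edges outwards.

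The vertices of a polytope that lie in a halfspace induce a connected subgraph of its edge graph. Two adjacent principal points therefore span an edge of the hull. These edges form a planar graph, which we orient by repeatedly removing a vertex of degree at most five. ∎

## C Proof of Theorem 3.7

A *line* in $[n]^r$ is a set of $n$ points obtained by fixing all coordinates but one. We use two lemmata, proved in Section C.1.

Take $\Omega\subset[n]^r$ from Lemma C.2, applied with $\varepsilon/2$, and take $f,g,s,t$ from Lemma C.1. For $M>0$, consider the exponential family on $\Omega$ with
$$\pi=e^{-Mt},\qquad v=(f,g,s).$$
For each line $L$, it contains the model $\rho_L\propto e^{-M\ell_L}$. If $|L\cap\Omega|=k$, then $\rho_L$ takes its maximum value exactly on these $k$ points, so $\max\rho_L\le1/k$. Choose $M$ so large that $\rho_L(L\cap\Omega)\ge1-\varepsilon/2$ for all such lines. Then $\rho_L$ is within TV distance $\varepsilon/2$ of the uniform distribution on $L\cap\Omega$.

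Given $\eta$ of level $\alpha$, Lemma C.2 provides such a line that is missed with probability at least $(1-\alpha)^k-\varepsilon/2$. Eq. (1) with $U=L\cap\Omega$ gives $\beta(\eta,\rho_L)\ge(1-\alpha)^k-\varepsilon$. This proves the first statement.

The function $\beta^*(\cdot,\alpha)$ is $1$-Lipschitz in TV, so $\beta^*(\rho_L,\alpha)\le(1-k\alpha)_++\varepsilon$. Since $k$ and $\varepsilon$ are arbitrary, $\gamma_3(\alpha)\ge\Gamma(\alpha)$. Eq. (3) gives equality for all $d\ge3$.

Finally, fix any $\alpha'\in(0,1)$. Apply the first statement at level $\alpha'$, with $k=\lceil1/\alpha\rceil$ and $\varepsilon<(1-\alpha')^k$. Every $\eta$ of level $\alpha'$ has positive Type II error on a model with $\beta^*(\rho,\alpha)=0$. Hence $\lambda_3(\alpha)\ge\alpha'$, and so $\lambda_d(\alpha)=1$ for $d\ge3$. ∎

### C.1 Supporting lemmata

Ziegler (2004) showed that, for even $n\ge4$, the lines of $[n]^r$ are the vertex sets of faces of a four-dimensional polytope. We need the supporting functionals to share one coefficient, so we give a direct construction.

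**Lemma C.1.** *For all $n\ge2$ and $r\ge0$, there are real functions $f,g,s,t$ on $[n]^r$ such that:*

*(a) each point $x$ is the unique minimizer of $g+a_xf$, for some $a_x\in\mathbb R$;*

*(b) each line $L$ is the set of minimizers of $\ell_L=t+b_Lf+c_Lg+u_Ls$, for some $b_L,c_L,u_L\in\mathbb R$.*

*Proof.* We use induction on $r$. For $r=0$ there is one point and there are no lines, so any functions will do.

Suppose that the claim holds for $r$. By adding a large multiple of $f$ to $g$, we may assume that all $a_x<0$. By subtracting a large multiple of $s$ from $t$, we may assume that all $u_L>0$. Put
$$f'=f+\delta s,\qquad g'=g+\delta t .$$
Choose $\delta>0$ so small that each $x$ is the unique minimizer of $g'+a_xf'$, and that $e_L:=u_L-\delta b_L>0$ for all $L$. Then
$$\delta\ell_L=g'+u_Lf'+(\delta c_L-1)g-e_Lf.\tag{7}$$

For small $\zeta>0$, define four functions of $(x,z)\in[n]^r\times[n]$ by
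$$F=z+\zeta f'(x),\qquad G=z^2+2\zeta zf'(x)+\zeta^2g'(x),\qquad S=g(x),\qquad T=-f(x).$$
For $z_0\in[n]$ and $a\in\mathbb R$, let
$$\Phi_{z_0,a}=G-2z_0F+z_0^2+\zeta a(F-z_0).$$
Up to an additive constant, this is $G$ plus a multiple of $F$. It equals $\zeta^2(g'+af')$ on the layer $z=z_0$, and $(z-z_0)^2+O(\zeta)$ on the other layers. Only finitely many values of $a$ occur below, so one sufficiently small $\zeta$ gives all of the following.

- The point $(x,z_0)$ is the unique minimizer of $\Phi_{z_0,a_x}$.
- The line $\{x\}\times[n]$ is the set of minimizers of $S+|a_x|T=g+a_xf$.
- The line $L\times\{z_0\}$ is the set of minimizers of $\Phi_{z_0,u_L}+\zeta^2\big[(\delta c_L-1)S+e_LT\big]$. Indeed, by (7) this function equals $\zeta^2\delta\ell_L<1/2$ on the layer $z=z_0$, and it exceeds $1/2$ elsewhere.

The first item is (a) for $F,G,S,T$. In the other two, the coefficient of $T$ is positive, and dividing by it gives (b). ∎

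**Lemma C.2.** *Let $k\ge1$, $\alpha\in(0,1)$ and $\varepsilon>0$. There are $n\ge2$, $r\ge1$ and $\Omega\subset[n]^r$ such that every random set $R\subset\Omega$ of level $\alpha$ has a line $L$ with*
$$|L\cap\Omega|=k\qquad\text{and}\qquad\mathbb P(R\cap L=\emptyset)\ge(1-\alpha)^k-\varepsilon .$$

*Proof.* We may assume that $\varepsilon<(1-\alpha)^k$. Fix $n\ge2k^2/\varepsilon$, and put $\sigma=\binom nk2^{-n}$. We will choose $\delta\in(0,1/2)$ small and then $r$ large. Let $V=[n]^r$.

Suppose that every $\Omega\subset V$ has a random subset of level $\alpha$ that violates the conclusion. Draw $\Omega$ uniformly from the subsets of $V$, and then draw the corresponding $R$. Put
$$Y_x=\mathbf 1(x\in\Omega),\qquad Z_x=Y_x+\mathbf 1(x\in R)\in\{0,1,2\}.$$
Let $L$ be an independent uniformly random line. Let $E$ be the event that $Z_L$ consists of $k$ ones and $n-k$ zeros. Our assumption gives
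$$\mathbb P(E)\le\sigma\big((1-\alpha)^k-\varepsilon\big).\tag{8}$$

**Step 1: revealing a few points makes lines nearly independent.** Let $J\subset V$ contain each point independently with probability $q$, independently of everything else. For $x\ne y$, define
$$H_x(q)=\mathbb E_J\,H(Z_x\mid Z_{J\setminus\{x\}}),\qquad I_{xy}(q)=\mathbb E_J\,I(Z_x;Z_y\mid Z_{J\setminus\{x,y\}}).$$
Differentiating in the inclusion probability of each $y$ gives $H_x'(q)=-\sum_{y\ne x}I_{xy}(q)$. Since $0\le H_x\le\ln3$, some $q\in[\delta,2\delta]$ satisfies
$$\sum_x\sum_{y\ne x}I_{xy}(q)\le\frac{|V|\ln3}\delta .$$
Fix this $q$ and put $W=(J,Z_J)$.

For a fixed line $\Lambda=\{x_1,\dots,x_n\}$, the chain rule gives
$$D(\Lambda):=\sum_{x\in\Lambda}H(Z_x\mid W)-H(Z_\Lambda\mid W)=\sum_{i<j}I(Z_{x_i};Z_{x_j}\mid W,Z_{B_i}),$$
where $B_i=\{x_1,\dots,x_{i-1}\}$. Given $J$, the $(i,j)$ term vanishes if $J$ contains $x_i$ or $x_j$. This term is therefore at most
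$$\mathbb E_J\,I\big(Z_{x_i};Z_{x_j}\mid Z_{(J\cup B_i)\setminus\{x_i,x_j\}}\big)\le\delta^{-n}I_{x_ix_j}(q).$$
The inequality holds because $J\cup B_i$ has the law of $J$ conditioned on $B_i\subset J$, an event of probability at least $\delta^n$. Two points lie on at most one common line, and there are $r|V|/n$ lines. Hence
$$\mathbb E\,D(L)\le\frac{n\ln3}{r\,\delta^{n+1}}.\tag{9}$$

**Step 2: the revealed points say little about $\Omega$.** The variables $Y_x$ are independent of each other and of $J$. So
$$\sum_xI(Y_x;W)\le I(Y;W)\le H(Z_J\mid J)\le2\delta|V|\ln3 .$$
Each point lies on $L$ with probability $n/|V|$, which gives
$$\mathbb E\sum_{x\in L}I(Y_x;W)\le2\delta n\ln3.\tag{10}$$

**Step 3: comparison with independent sampling.** Let $m_x=\mathbb P(Z_x=2\mid Y_x=1,W)$, with $m_x=0$ when this is undefined. Define a second law $\widetilde{\mathbb P}$ for $(L,W,Z_L)$ as follows. The pair $(L,W)$ keeps its law. Given this pair, the variables $Z_x$ with $x\in L$ are independent, and they take the values $0,1,2$ with probabilities $\frac12,\frac{1-m_x}2,\frac{m_x}2$.

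Under both laws, $Z_x$ has the same conditional distribution given $(W,Y_x)$. The Kullback–Leibler divergence between the two laws of $(L,W,Z_L)$ is therefore
$$\mathrm{KL}(\mathbb P\,\|\,\widetilde{\mathbb P})=\mathbb E\Big[D(L)+\sum_{x\in L}I(Y_x;W)\Big].$$
Let $\tau$ be their TV distance. By (9), (10) and Pinsker's inequality, we can make $\tau$ arbitrarily small by choosing $\delta$ small and then $r$ large. These choices do not depend on the laws of $R$.

Let $\bar m$ be the average of $m_x$ over $L$. The expected fraction of twos on $L$ is at most $\alpha/2$ under $\mathbb P$, and it equals $\mathbb E\bar m/2$ under $\widetilde{\mathbb P}$. Thus $\mathbb E\bar m\le\alpha+2\tau$.

If $K$ is a uniformly random $k$-subset of $L$, then
$$\widetilde{\mathbb P}(E)=\sigma\,\mathbb E\prod_{x\in K}(1-m_x).$$
Sampling $k$ points of $L$ with replacement produces a repetition with probability at most $k^2/n\le\varepsilon/2$. Using this and then Jensen's inequality,
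$$\widetilde{\mathbb P}(E)\ge\sigma\Big(\mathbb E(1-\bar m)^k-\frac\varepsilon2\Big)\ge\sigma\Big((1-\alpha)^k-2k\tau-\frac\varepsilon2\Big).$$
Since $\mathbb P(E)\ge\widetilde{\mathbb P}(E)-\tau$, this contradicts (8) as soon as $(2k+1/\sigma)\tau<\varepsilon/2$. ∎

## D Proof of Theorem 3.9

**Upper bound.** We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a set system of VC dimension $D$, an i.i.d. uniform sample of size $m=O(D\varepsilon^{-1}\ln(2/\varepsilon))$ meets all sets of density at least $\varepsilon$, with probability at least $1/2$.

Let $k=\lceil1/(2\alpha)\rceil$. If $|\Omega|<k$, apply Lemma B.2 with $S=\emptyset$. Otherwise, as at the start of Appendix B, the sets $T_k(\rho)$ are cut out by halfspaces in $\mathbb R^{d+1}$, which have VC dimension $d+2$. Take $\varepsilon=k/|\Omega|$, and let $S$ be the sample conditioned on meeting all these sets. Its level is at most
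$$2m/|\Omega|=O\big(d\alpha\ln(2+\alpha|\Omega|)\big).$$
Lemma B.2 gives the claim.

**Lower bound.** Pach and Tardos (2013) prove the following, with an absolute constant $c_0>0$. For every small $\varepsilon$ and all sufficiently large $N$, there are $N$ axis-parallel rectangles in the plane such that any subfamily covering all points that lie in at least $\varepsilon N$ rectangles has at least $c_0\varepsilon^{-1}\ln(1/\varepsilon)$ members.

Let $\Omega$ be this family, and put $\alpha=1/(\varepsilon N)$. For a point $z$, let $U_z$ be the set of rectangles containing it. Choose one representative $z$ for each distinct set $U_z$ of size at least $\varepsilon N$. After slightly resizing the rectangles without changing these sets, we may assume that no representative lies on a boundary. For $x=[a_1,b_1]\times[a_2,b_2]$, define
$$\rho_z(x)\propto\exp\Big(-\sum_{i=1}^2\big(e^{M(a_i-z_i)}+e^{M(z_i-b_i)}\big)\Big).$$
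These models lie in one four-parameter family, with statistics $e^{Ma_i}$ and $e^{-Mb_i}$. As $M\to\infty$, the model $\rho_z$ tends to the uniform distribution on $U_z$, and so $\beta^*(\rho_z,\alpha)\to0$.

Suppose that $\beta(\eta,\rho_z)\le\beta^*(\rho_z,\alpha)$ for all representatives $z$. Eq. (1) gives
$$\mathbb P(R\cap U_z=\emptyset)\le1-\rho_z(U_z)+\beta^*(\rho_z,\alpha).$$
For large $M$ the right-hand sides sum to at most $1/2$, so $R$ meets every $U_z$ with probability at least $1/2$. The level of $\eta$ is then at least
$$\frac{\mathbb E|R|}N\ge\frac{c_0}{2\varepsilon N}\ln\frac1\varepsilon=\frac{c_0}2\,\alpha\ln(\alpha|\Omega|).\qquad∎$$
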